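\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\QP}{\mathsf{QPStat}}

\title{Predicting Quantum Processes from Statistical Queries:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the upper and lower bounds of Wadhwa and Doosti for average-case shadow tomography of quantum processes from statistical queries. The proof uses only symmetry and Parseval's identity. The learner makes one query per low-degree Pauli coefficient, so its analysis needs no concentration inequality, coefficient filtering or Pauli norm inequality. The lower bound is a direct count that needs no reduction to another problem. Both bounds become stronger: the learner is deterministic, handles all bounded observables and saves a logarithmic factor, and the lower bound has a sharp constant. The same counting method also shortens the proofs of their lower bounds for learning unitaries in diamond distance.
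\end{abstract}

\section{Introduction}

An experiment on an unknown quantum process $\cE$ typically prepares a state $\rho$, applies $\cE$, and estimates the mean of an observable $O$. Wadhwa and Doosti \cite{WD} model such an experiment as a \emph{statistical query}, which returns $\tr(O\cE(\rho))$ up to an adversarial error $\tau$. They ask how many queries a learner needs before it can predict $M$ observables on a fresh random $n$-qubit input, with root-mean-square error $\epsilon$ and failure probability $\delta$.

Their main theorem \cite[Theorem 1]{WD} has two parts. For the first, the observables have norm at most one and are sums of few-body terms, with $O(1)$ terms on each qubit, and the input distribution is invariant under single-qubit Clifford gates. Then
\begin{equation}\label{eq:WD}
N=M\log(Mn/\delta)\,2^{O(\log n\,\log(1/\epsilon))}
\end{equation}
queries of tolerance $2^{-O(\log n\,\log(1/\epsilon))}$ and time $N\cdot 2^{O(\log n\,\log(1/\epsilon))}$ suffice. (Logarithms in asymptotic bounds are read as at least $1$.) The second part says that for $M$ Pauli observables and any input distribution, $\Omega(M\tau^2/\epsilon^2)$ queries are necessary. In each part, the main step is imported from another paper. Here we prove both parts from first principles, in about a page.

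\subsection{Our Contributions}

\paragraph{Upper bound:} The algorithm of \cite{WD} queries random product states, forms empirical correlations, rescales them, and discards those that fail a threshold test. Its correctness rests on Hoeffding's inequality and on the analysis of this filter by Huang, Chen and Preskill \cite{HCP}, who use a norm inequality for local Hamiltonians. We instead read each low-degree coefficient from one query and keep all of them. A single second-moment bound, which we prove, then controls the oracle error and the truncation error together. Locality of the observables is never used, and the factor $\log(Mn/\delta)$ disappears.

\paragraph{Lower bound:} The proof in \cite{WD} passes from average-case prediction to estimation, then to a decision problem for channels, and then to a decision problem for states. The last problem is handled by the statistical dimension and average correlation bounds of \cite{AHS}. We replace this chain by one observation. Take two channels that bias an observable in opposite directions. A learner that does not notice the bias outputs the same hypothesis for both, so it is wrong on one of them. Parseval's identity limits how many biases one query can notice. This gives the bound $(1-2\delta)M\tau^2/\epsilon^2$ for every $\epsilon<1$.

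\paragraph{Diamond distance learning:} As a supplement, we use the same counting method to recover \cite[Theorems 2--4]{WD} with better constants. The main theorem does not depend on this part.

\subsection{Related work}

The ingredients of our proof are known. Our contribution is to show that these few suffice.

\paragraph{Predicting properties of quantum processes:} Learning by low-degree truncation goes back to Linial, Mansour and Nisan \cite{LMN}. Its application to Heisenberg-evolved observables is due to Huang, Chen and Preskill \cite{HCP}, as is the bound in Lemma~\ref{lem:moment}. Our proof of that lemma follows the ``orthogonality'' and ``Pauli-mixing'' steps isolated by Angrisani et al.\ \cite{ASR}. We obtain both steps from symmetry, without evaluating a two-copy twirl. Nadimpalli, Parham, Vasconcelos and Yuen \cite{NPVY} used the input states $(I+P)/2^n$ to estimate Pauli coefficients of Choi representations when learning $\mathsf{QAC}^0$ channels. We use the same states.

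\paragraph{Statistical query lower bounds:} It is a classical method to answer every query as a reference object would, and to use orthogonality to count the targets that each answer excludes \cite{Kearns,BFJ}. Our version is closest to that of Sz\"or\'enyi \cite{Szorenyi}. Pauli perturbations of the maximally mixed state, with both signs, are standard hard instances for shadow tomography \cite{CCHL}. Arunachalam, Havl\'i\v{c}ek and Schatzki \cite{AHS} analysed such instances under statistical queries. They also note that variance bounds can sometimes bypass the statistical dimension.

\subsection{Organization of the paper}

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:diamond} treats diamond distance.

\section{Preliminaries}\label{sec:prelim}

Let $d=2^n$. The support $\supp(P)$ of a Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$ is the set of qubits on which it is not the identity, and its degree is $|P|=|\supp(P)|$. Pauli strings satisfy $\tr(PQ)=d\,\delta_{P,Q}$. Hence a Hermitian operator expands as $A=\sum_P\widehat A(P)P$ with real coefficients $\widehat A(P)=\tr(AP)/d$, and Parseval's identity gives
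\begin{equation}\label{eq:parseval}
\sum_P\widehat A(P)^2=\frac{\tr(A^2)}{2^n}\le\|A\|_\infty^2 .
\end{equation}

A quantum process, or channel, is a completely positive trace-preserving map $\cE$. Its adjoint is defined by $\tr(\cE^\dagger(O)\rho)=\tr(O\cE(\rho))$. The adjoint is positive and fixes $I$, so $-I\preceq O\preceq I$ implies $-I\preceq\cE^\dagger(O)\preceq I$.

A distribution $\cD$ on states is \emph{locally Clifford invariant} if conjugation by any single-qubit Clifford gate preserves it. We need two facts about these gates: they include $X,Y,Z$, and one of them permutes $X,Y,Z$ cyclically under conjugation.

\section{Quantum Statistical Queries to Quantum Processes}\label{sec:model}

\begin{definition}[The oracle of \cite{WD}]
A query $\QP_\cE(\rho,O,\tau)$ specifies a density operator $\rho$, an observable $O$ with $\|O\|_\infty\le1$, and a tolerance $\tau>0$. The answer may be any real number within $\tau$ of $\tr(O\cE(\rho))$.
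\end{definition}

A learner may be randomized and adaptive, and must succeed however the valid answers are chosen. After its queries it outputs a hypothesis, which is evaluated without the oracle. Running time counts arithmetic operations. As in \cite{WD}, a prediction on $\rho$ is computed from the values $\tr(P\rho)$ for $P$ of low degree.

\section{Predicting Properties of Quantum Processes}\label{sec:main}

\begin{problem}[Average-case shadow process tomography \cite{HCP,WD}]\label{prb}
The learner has query access to an unknown channel $\cE$, a list of observables $O_1,\dots,O_M$ of norm at most $1$, and samples from a distribution $\cD$ on states. With probability at least $1-\delta$, it must output a function $h$ satisfying
\[
\Ex_{\rho\sim\cD}\big|h(\rho,O_i)-\tr(O_i\cE(\rho))\big|^2\le\epsilon^2\qquad\text{for all }i\in[M].
\]
\end{problem}

For $0<\epsilon<1$, set
\begin{equation}\label{eq:kL}
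k=\lceil\log_{3/2}(2/\epsilon^2)\rceil,\qquad
L=\#\{P:|P|\le k\}\le\sum_{j=0}^k\frac{(3n)^j}{j!}\le e^3n^k .
\end{equation}

\begin{theorem}[Average-case shadow process tomography from statistical queries]\label{thm:main}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] A deterministic, non-adaptive learner solves Problem~\ref{prb} with $\delta=0$, for all observables of norm at most $1$ and all locally Clifford invariant $\cD$. It makes $ML$ queries of tolerance $\epsilon/\sqrt{8L}$ and runs in time $O(nML)$.
\item[(b)] Let $O_1,\dots,O_M$ be any distinct non-identity Pauli strings, and let $\cD$ be any distribution. If a learner solves Problem~\ref{prb} for every channel with at most $q$ queries of tolerance $\tau$, then
\[
q\ge(1-2\delta)\,\frac{M\tau^2}{\epsilon^2}.
\]
\end{enumerate}
\end{theorem}

Since $L=2^{O(\log n\,\log(1/\epsilon))}$, this contains \cite[Theorem 1]{WD}, including its bounds on tolerance and time. Part (b) holds even if the learner knows $\cD$. Its leading constant cannot be improved: if $\cD$ is a known point mass and $\tau=\epsilon$, then $M$ queries suffice with $\delta=0$.

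\subsection{Proof of Lower Bound}\label{sec:lower}

Say that a query $(\rho,O)$ \emph{detects} a channel $\cE$ if
\[
\big|\tr(O\cE(\rho))-\tr(O)/d\big|>\tau .
\]
We use the valid oracle that answers $\tr(O)/d$ unless the query detects $\cE$, in which case it answers exactly. Fix the learner's randomness, including its samples from $\cD$, which we may give to it as full classical descriptions. The \emph{reference run} is the run in which every query receives the answer $\tr(O)/d$, with at most $q$ queries allowed. If no query of the reference run detects $\cE$, then by induction on the queries, the run on $\cE$ is the reference run.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\gamma\in(\epsilon,1]$ and consider the $2M$ channels
\[
\cE_i^{\pm}(\rho)=\tr(\rho)\,\frac{I\pm\gamma O_i}{d},\qquad i\in[M].
\]
A query $(\rho,O)$ detects $\cE_i^\pm$ exactly when $\gamma|\widehat O(O_i)|>\tau$. By \eqref{eq:parseval}, this happens for at most $\gamma^2/\tau^2$ indices $i$. So for at least $M-q\gamma^2/\tau^2$ indices, the runs on $\cE_i^+$ and $\cE_i^-$ both equal the reference run and output the same $h$.

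For such an index, the two targets $\tr(O_i\cE_i^\pm(\rho))$ are the constant functions $\pm\gamma$. Their distance in $L^2(\cD)$ is $2\gamma>2\epsilon$, so $h(\cdot,O_i)$ cannot be within $\epsilon$ of both. Thus, whatever its randomness, the learner fails on at least $M-q\gamma^2/\tau^2$ of the $2M$ channels. The expected number of these channels on which it fails is at most $2M\delta$. Hence $M-q\gamma^2/\tau^2\le2M\delta$, and letting $\gamma\downarrow\epsilon$ gives the claim.
\end{proof}

\subsection{Proof of Upper Bound}\label{sec:upper}

\begin{lemma}[Second-moment bound \cite{HCP}]\label{lem:moment}
If $\cD$ is locally Clifford invariant and $B$ is Hermitian, then
\[
\Ex_{\rho\sim\cD}\big[\tr(B\rho)^2\big]\le\sum_P(2/3)^{|P|}\,\widehat B(P)^2 .
\]
\end{lemma}

\begin{proof}
Expand $B$ in Pauli strings. If $P\ne Q$, some single-qubit Pauli $R$ anticommutes with exactly one of them. Replacing $\rho$ by $R\rho R$ preserves $\cD$ and negates $\tr(P\rho)\tr(Q\rho)$, so every cross term has mean zero.

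For a diagonal term, let $S=\supp(P)$. The $3^{|S|}$ strings with support $S$ are conjugate under products of single-qubit Clifford gates, so they have the same second moment. Applying Parseval's identity on $|S|$ qubits to the reduced state $\rho_S$, we get
\[
3^{|S|}\,\Ex\big[\tr(P\rho)^2\big]\le\Ex\sum_{\supp(Q)\subseteq S}\tr(Q\rho)^2=2^{|S|}\,\Ex\big[\tr(\rho_S^2)\big]\le2^{|S|}.\qedhere
\]
\end{proof}

The learner runs Algorithm~\ref{alg} for each $O\in\{O_1,\dots,O_M\}$. Its inputs to the oracle are the states $\sigma_I=I/d$ and $\sigma_P=(I+P)/d$ for $P\ne I$.

\begin{algorithm}[ht]
\caption{Learning to predict one observable $O$}\label{alg}
\begin{algorithmic}
\State \textbf{Queries:} with $\tau=\epsilon/\sqrt{8L}$, get $y_P\gets\QP_\cE(\sigma_P,O,\tau)$ for every $P$ with $|P|\le k$.
\State \textbf{Learning:} set $b_I=y_I$, and $b_P=y_P-y_I$ for $1\le|P|\le k$.
\State \textbf{Prediction:} on input $\rho$, return $h(\rho,O)=\sum_{|P|\le k}b_P\tr(P\rho)$.
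\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $A=\cE^\dagger(O)$, so that $\sum_P\widehat A(P)^2\le1$ by \eqref{eq:parseval}. The exact values of the queries are $\tr(A\sigma_I)=\widehat A(I)$ and $\tr(A\sigma_P)=\widehat A(I)+\widehat A(P)$ for $P\neq I$. Hence $|b_P-\widehat A(P)|\le2\tau$ whenever $|P|\le k$. Lemma~\ref{lem:moment} with $B=\sum_{|P|\le k}b_PP-A$ now gives
\[
\Ex_{\rho\sim\cD}\big|h(\rho,O)-\tr(O\cE(\rho))\big|^2
\le4L\tau^2+(2/3)^k\sum_{|P|>k}\widehat A(P)^2
\le\frac{\epsilon^2}{2}+\frac{\epsilon^2}{2}.
\]
There are $ML$ queries in total. Each takes time $O(n)$ to specify and contributes one term to one prediction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The model of \cite{WD} allows mixed inputs, and ours are easy to prepare. The state $\sigma_P$ is the uniform mixture of the $+1$ eigenvectors of $P$ in a product stabilizer basis, and one of these can be sampled in time $O(n)$. If only pure product inputs were allowed, we could obtain $y_P$ by averaging $O(\tau^{-2}\log(ML/\delta))$ queries of tolerance $\tau/2$ on such samples. By Hoeffding's inequality for the exact values and a union bound, all the averages would be $\tau$-accurate with probability at least $1-\delta$. The cost would still be within \eqref{eq:WD}.
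\end{remark}

\section{Lower Bounds for Diamond Distance Learning}\label{sec:diamond}

The reference run also gives the lower bounds of \cite{WD} for learning unitaries. A measure $\mu$ on unitaries is an \emph{$\eta$-approximate $2$-design} if the map $A\mapsto\Ex_{U\sim\mu}[U^{\otimes2}A\,U^{\dagger\otimes2}]$ is within $\eta$ of its Haar counterpart in diamond norm. A learner \emph{learns $U$} if it outputs a channel $\Phi$ with $\frac12\|\Phi-U(\cdot)U^\dagger\|_\diamond\le\epsilon$.

\begin{theorem}[Designs and Haar-random unitaries]\label{thm:diamond}
Let $\epsilon,\tau>0$ and $\epsilon+2\tau<1-1/d$. Suppose that a learner makes at most $q$ queries of tolerance $\tau$, and learns $U$ with probability at least $\alpha$ for all $U$ in a set of $\mu$-measure at least $\beta$.
\begin{enumerate}
\item[(a)] If $\mu$ is an $\eta$-approximate $2$-design, then $q+1\ge\alpha\beta\tau^2\big/\big(\frac1{d+1}+4\eta\big)$.
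\item[(b)] If $\mu$ is the Haar measure, then $q+1\ge\frac12\alpha\beta\,e^{d\tau^2/4}$.
\end{enumerate}
\end{theorem}

This implies \cite[Theorems 2--4]{WD}. Those have $2\alpha-1$ in place of $\alpha$ and $48$ in place of $4$ in the exponent, and they require approximate $2$-designs to be exact $1$-designs. The extra query in the proof is the one used in \cite{WD}. The Gaussian comparison is a standard device; see \cite{BHLSW}.

\begin{proof}
Let $p$ be the supremum, over queries, of the probability that the query detects $U\sim\mu$. Fix the learner's randomness. If the reference run outputs a channel $\Phi$, append the query with $\rho=|0\rangle\langle0|$ and $O=\Phi(\rho)$. Suppose that none of these at most $q+1$ queries detects $U$. Then on $U$ the learner either outputs no channel or outputs $\Phi$. In the second case
\[
\tr\big(\Phi(\rho)\,U\rho U^\dagger\big)\le1/d+\tau<1-\epsilon,
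\]
so $\Phi(\rho)$ is more than $\epsilon$ from the pure state $U\rho U^\dagger$ in trace distance. In both cases the learner fails. A union bound and an average over the randomness give $\alpha\beta\le(q+1)p$.

To bound $p$, fix any query $(\rho,O)$. Put $O_0=O-\tr(O)I/d$ and $W=\tr(O_0U\rho U^\dagger)$, so that detection means $|W|>\tau$. The eigenvalues $o_j$ of $O_0$ satisfy $\sum_jo_j=0$, $\sum_jo_j^2\le d$ and $|o_j|\le2$. We will bound $\Ex[W^2]$ and $\Ex[e^{tW}]$. Both are convex in $\rho$, so we may take $\rho$ to be pure.

(a) A Haar-random pure state has second moment $(I+\mathbb F)/(d(d+1))$, where $\mathbb F$ is the swap. Therefore
\[
\Ex[W^2]\le\frac{\tr(O_0^2)}{d(d+1)}+\eta\,\|O_0\|_\infty^2\le\frac1{d+1}+4\eta .
\]
Markov's inequality gives $p\le\big(\frac1{d+1}+4\eta\big)/\tau^2$.

(b) Write the Haar-random output vector as $g/\|g\|$, where $g$ has independent standard complex Gaussian coordinates in an eigenbasis of $O_0$. The $|g_j|^2$ are exponential with mean $1$. The variable $\|g\|^2$ has mean $d$ and is independent of $W$. For $|\lambda|\le1/4$, Jensen's inequality gives
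\[
\Ex\,e^{\lambda dW}\le\Ex\,e^{\lambda\|g\|^2W}=\prod_j\frac1{1-\lambda o_j}\le\prod_je^{\lambda o_j+\lambda^2o_j^2}\le e^{\lambda^2d},
\]
where we used $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. Since $\tau<1/2$, we may take $\lambda=\pm\tau/2$. Markov's inequality then gives $p\le2e^{-d\tau^2/4}$.
\end{proof}

\section{Conclusion and Future Work}

The main theorem of \cite{WD} follows from three uses of Parseval's identity: on the queried observable, on a reduced input state, and on the Heisenberg-evolved observable. Consider $M$ distinct non-identity Pauli observables, a locally Clifford invariant distribution, and the tolerance of Algorithm~\ref{alg}. Theorem~\ref{thm:main} then places the query complexity between $(1-2\delta)M/(8L)$ and $ML$ for every $M<4^n$. Both bounds are linear in $M$. The argument does not determine the optimal joint dependence on $n$, $\epsilon$ and $\tau$.

\begin{thebibliography}{99}

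\bibitem{WD} C.~Wadhwa and M.~Doosti. ``Learning quantum processes with quantum statistical queries''. Quantum (2025). arXiv:2310.02075. Theorem numbers refer to the journal version.

\bibitem{HCP} H.-Y.~Huang, S.~Chen, and J.~Preskill. ``Learning to predict arbitrary quantum processes''. PRX Quantum \textbf{4}, 040337 (2023). arXiv:2210.14894.

\bibitem{AHS} S.~Arunachalam, V.~Havl\'i\v{c}ek, and L.~Schatzki. ``On the role of entanglement and statistics in learning''. Advances in Neural Information Processing Systems \textbf{36}. arXiv:2306.03161.

\bibitem{LMN} N.~Linial, Y.~Mansour, and N.~Nisan. ``Constant depth circuits, Fourier transform, and learnability''. Journal of the ACM \textbf{40}, 607--620 (1993).

\bibitem{ASR} A.~Angrisani, A.~Schmidhuber, M.~S.~Rudolph, M.~Cerezo, Z.~Holmes, and H.-Y.~Huang. ``Classically estimating observables of noiseless quantum circuits'' (2024). arXiv:2409.01706.

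\bibitem{NPVY} S.~Nadimpalli, N.~Parham, F.~Vasconcelos, and H.~Yuen. ``On the Pauli spectrum of $\mathsf{QAC}^0$''. Proceedings of STOC, 1498--1506 (2024). arXiv:2311.09631.

\bibitem{Kearns} M.~Kearns. ``Efficient noise-tolerant learning from statistical queries''. Journal of the ACM \textbf{45}, 983--1006 (1998).

\bibitem{BFJ} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. ``Weakly learning DNF and characterizing statistical query learning using Fourier analysis''. Proceedings of STOC (1994).

\bibitem{Szorenyi} B.~Sz\"or\'enyi. ``Characterizing statistical query learning: simplified notions and proofs''. Proceedings of Algorithmic Learning Theory (2009).

\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang, and J.~Li. ``Exponential separations between learning with and without quantum memory''. Proceedings of FOCS 2021, 574--585. arXiv:2111.05881.

\bibitem{BHLSW} C.~H.~Bennett, P.~Hayden, D.~W.~Leung, P.~W.~Shor, and A.~Winter. ``Remote preparation of quantum states''. IEEE Transactions on Information Theory \textbf{51}, 56--74 (2005).

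\end{thebibliography}
\end{document}
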